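\documentclass{article}
\usepackage{amssymb,amsmath}

\title{Bounding submodular functions from small sets:\\
the ratio achieved by graphical models is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Dk}{\mathcal{D}_k}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill\rule{1.5ex}{1.5ex}}

\begin{document}
\maketitle

\begin{abstract}
We study upper bounds on a nondecreasing submodular function of $n$ elements that use only its values on sets of size at most $k+1$. Graphical models of treewidth $k$ give such a bound, and lose a factor of at most $n/(k+1)$. Other inequalities can extract much more from the same values, so one may hope for a method that always comes close to the best bound these values imply. We show that there is none. For every fixed $k\geqslant1$ and $\eps>0$, no deterministic polynomial-time algorithm comes within a factor $(1-\eps)n/(k+1)$ of the best bound implied by submodularity; this needs no complexity assumption. For entropies, no algorithm comes within this factor of the best bound, whatever its running time. In particular, among all algorithms that bound a joint entropy from pairwise entropies, the Chow--Liu tree has the optimal worst-case ratio, including the leading constant. The proofs construct subspace arrangements that agree on all small sets, while their total dimension encodes the outcome of a computation. We also determine how much is lost by treating an entropy as a general submodular function, and extend the results to cardinality-constrained maximization.
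\end{abstract}

\section{Introduction}

Bounding a joint entropy by entropies of a few variables at a time is a basic step in structure learning~\cite{chowliu}, variational inference~\cite{wj} and query size estimation~\cite{ans}. Sesh Kumar and Bach~\cite{kb} observed that the bounds given by decomposable graphical models hold for all submodular functions, and derived from them a hierarchy of convex relaxations for submodular maximization. Level $k$ of the hierarchy evaluates the function only on sets of size at most $k+1$. We ask how much better any method can do with these same evaluations.

Some loss is due to missing information. The functions $|A|$ and $\min\{|A|,k+1\}$ agree on all small sets, so every valid bound overestimates the maximum of the second by a factor $n/(k+1)$. This does not count against graphical models, whose bound is the best possible for these values. The fair benchmark is the largest maximum among all functions that have the observed values. Graphical models can be far from this benchmark, and it is natural to try to close the gap with richer families of inequalities.

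The benchmark has been studied as a maximum entropy problem~\cite{martin} and, in feasibility form, as an entropic marginal problem~\cite{fritz}. It is closely related to the polymatroid and entropic bounds of database theory, which are known to differ~\cite{ans}. For coverage functions, Im et al.~\cite{im} show that the analogous bound is NP-hard to compute, and Hannula~\cite{hannula} shows that checking a linear inequality is coNP-complete.

For entropies, Li~\cite{li} and K\"uhne and Yashfe~\cite{ky} proved that conditional independence implication is undecidable, and Yashfe~\cite{yashfe} proved the same for membership in the closure of the entropy functions. We take from~\cite{ky,yashfe} the encoding of a group by a partial Dowling geometry, and from~\cite{yashfe} the idea of a Desargues-type argument that survives passage to the closure.

These hardness results concern exact questions. Determining the approximation ratio raises two further difficulties. The reduction must write down the value of \emph{every} small set without knowing the answer, and these values must come from an actual function whichever the answer is. Moreover, in one case almost all elements must be nearly independent, while in the other all of them together must be forced to carry little more information than $k+1$ of them do.

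Our contributions are the following:
\begin{itemize}
\item[--] In Section~\ref{sec:local}, we show that the relaxation of~\cite{kb} has ratio at most $n/(k+1)$, and state two matching lower bounds: against all algorithms for entropies, and against polynomial-time algorithms for submodular functions.
\item[--] In Section~\ref{sec:amp}, we show how one dependence that is invisible on small sets can be amplified into a gap of $(1-\eps)n/(k+1)$.
\item[--] In Sections~\ref{sec:ent} and~\ref{sec:sub}, we make such a dependence encode an undecidable problem and an EXPTIME-hard problem.
\item[--] In Section~\ref{sec:ext}, we obtain the worst-case loss from ignoring non-Shannon inequalities, and treat cardinality constraints.
\end{itemize}

{\bf Notations.}
All set functions vanish on $\varnothing$. We write $F(A\,|\,B)=F(A\cup B)-F(B)$, and commas inside $F(\cdot)$ denote unions. We denote by $\cS$ the cone of nondecreasing submodular functions, and by $\cH\subseteq\cS$ the closure of the set of entropy functions of finitely-valued random vectors, which is a convex cone~\cite{zy}. Let $\K$ be the algebraic closure of $\mathbb{F}_2$. A \emph{rank function} is a positive rational multiple of $A\mapsto\dim\sum_{i\in A}E_i$, where the $E_i$ are subspaces of a finite-dimensional space over $\K$. Such subspaces are defined over a finite field, and restricting a uniformly random linear form to each of them shows that rank functions are entropies, for a suitable base of the logarithm. In particular, they belong to $\cH$.

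\section{Local bounds}
\label{sec:local}

Throughout, $k\geqslant1$ and $\eps\in(0,1)$ are fixed. Let $V$ have $n\geqslant k+1$ elements, and let $\Dk$ be the family of its subsets of size at most $k+1$. The \emph{table} of $F:2^V\to\mathbb{R}$ is its restriction to $\Dk$.

\subsection{Graphical models}

For a set $S$ of size $k$, the graph with maximal cliques $S\cup\{i\}$, $i\notin S$, is decomposable with treewidth $k$. The corresponding bound of~\cite{kb} is
\begin{equation}
\label{eq:star}
F(A)\leqslant\sum_{i\notin S}F\big(A\cap(S\cup\{i\})\big)-(n-k-1)F(A\cap S).
\end{equation}
Their relaxation replaces $A$ by a consistent family of distributions for the sets $A\cap C$, $C\in\Dk$. It maximizes the expected bound over such families and minimizes it over mixtures of graphs.\footnote{We use the expectation of $\sum_C\nu_CF(A\cap C)$. Section~4 of~\cite{kb} rewrites $F(A\cap C)$ as $F(C)1_{C\subseteq A}$, which is not an identity, and we do not make this substitution.} Let $R(F)$ be the value for the uniform mixture of the graphs above. It is computed from the table by a linear program of polynomial size, and optimizing the mixture can only lower it.

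\begin{proposition}[Guarantee of graphical models]
\label{prop:upper}
For every submodular function $F$,
$$\max_{A\subseteq V}F(A)\leqslant R(F)\leqslant\frac{n}{k+1}\max_{C\in\Dk}F(C).$$
\end{proposition}
\textbf{Proof} The first inequality follows from Eq.~(\ref{eq:star}). For the second, fix consistent distributions, and let $g_j$ be the average of $\mathbb{E}F(A\cap C)$ over the sets $C$ of size $j$. For $|C|=k+1$, submodularity gives Han's inequality $\sum_{i\in C}F(A\cap C\setminus\{i\})\geqslant kF(A\cap C)$. Hence $g_k\geqslant\frac{k}{k+1}g_{k+1}$, and the objective satisfies $(n-k)g_{k+1}-(n-k-1)g_k\leqslant\frac{n}{k+1}g_{k+1}$. \done

\medskip
Taking $A=V$ shows that the best single graph, which for $k=1$ is the Chow--Liu tree, bounds $F(V)$ by at most $R(F)$.

\subsection{Optimality of the ratio}

We now consider nondecreasing functions, whose maximum is $F(V)$. For $\cC\in\{\cH,\cS\}$, the best bound implied by a table $f$ is
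$$U_\cC(f)=\max\{F(V):\ F\in\cC\text{ has table }f\}.$$
This function is concave and positively homogeneous. It is upper semicontinuous because $\cC$ is closed and $F(V)\leqslant\sum_iF(\{i\})$. It is therefore the infimum of its linear majorants:
\begin{equation}
\label{eq:dual}
U_\cC(f)=\inf\Big\{\sum_{C\in\Dk}\nu_Cf(C):\ F(V)\leqslant\sum_{C\in\Dk}\nu_CF(C)\text{ for all }F\in\cC\Big\}.
\end{equation}
Thus $U_\cC$ is obtained by allowing all valid weights $\nu$, instead of only those that come from graphs.

A \emph{local bound} is a map $\mathcal{B}$ from tables of rank functions to rational numbers, such that $\mathcal{B}(f)\geqslant F(V)$ for every rank function $F$ with table $f$. Any method that is valid for all submodular functions, or for all entropies in any base, is a local bound. By Prop.~\ref{prop:upper}, $R$ is a local bound with $R\leqslant\frac{n}{k+1}U_\cH\leqslant\frac{n}{k+1}U_\cS$. The next two propositions are our main results.

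\begin{proposition}[Entropies]
\label{prop:ent}
For every computable local bound $\mathcal{B}$, there are rank functions, with $n$ arbitrarily large, whose table $f$ satisfies
$$\mathcal{B}(f)>(1-\eps)\frac{n}{k+1}\,U_\cH(f).$$
\end{proposition}

\begin{proposition}[Submodular functions]
\label{prop:sub}
For every local bound $\mathcal{B}$ computable in deterministic polynomial time, there are rank functions, with $n$ arbitrarily large, whose table $f$ satisfies
$$\mathcal{B}(f)>(1-\eps)\frac{n}{k+1}\,U_\cS(f).$$
\end{proposition}

Some restriction on time is needed in Prop.~\ref{prop:sub}, since $U_\cS$ is the value of a linear program of exponential size. The next three sections give the constructions, and the remaining proofs are in the appendix.

\section{Amplification}
\label{sec:amp}

Let $r=4(k+1)$, and fix an even integer $t\geqslant3r/\eps$.

{\bf Switches.}
A \emph{switch} consists of a finite set $K$ of labels, distinguished labels $b,y_1,\dots,y_t\in K$, and the restriction $f$ of some rank function to the subsets of $K$ of size at most $r$, such that
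$$f(b)=f(b,y_j)=t\ \text{ for all }j,\qquad f(\{y_j:j\in J\})=|J|\ \text{ for }|J|\leqslant r.$$
A \emph{realization} is any rank function that agrees with $f$. The value $F(y_1,\dots,y_t)$ is not part of the data, and we distinguish two extreme cases:
\begin{itemize}
\item[--] The switch is \emph{loose} if some realization has $F(y_1,\dots,y_t)=r$.
\item[--] It is \emph{rigid for $\cC$} if $F(y_1,\dots,y_t)=t$ for every $F\in\cC$ that agrees with $f$ on the sets of size at most $4$.
\end{itemize}

\begin{proposition}[Amplification]
\label{prop:amp}
Given a switch, let $\sigma=\sum_{x\in K}f(x)$. In time polynomial in $\sigma$ and the size of the switch, one can compute a number $\theta$ and the table $\hat f$ of a rank function on $n$ elements, with $n$ larger than any prescribed constant, such that:

(a) if the switch is rigid for $\cC\in\{\cH,\cS\}$, then $U_\cC(\hat f)\leqslant\theta$;

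(b) if it is loose, then some rank function with table $\hat f$ has $F(V)>(1-\eps)\frac{n}{k+1}\theta$.
\end{proposition}

The construction makes many copies of $(b,y_1,\dots,y_t)$, collects them into $k+1$ independent blocks, and adds a long Reed--Solomon code on these blocks. If the $y_j$ span $b$, every symbol of the code is forced to depend on the blocks. Otherwise, the part of each symbol that the $y_j$ miss can be replaced by new independent information, and no $k+1$ elements detect the change.

Both of our switches use the standard basis $e_1,\dots,e_t$ of $\K^t$ and the vectors
$$e'_j=(1,\lambda_j,\dots,\lambda_j^{r-1},0,\dots,0)\in\K^t,$$
where $\lambda_1,\dots,\lambda_t$ are distinct and nonzero. The $e'_j$ span a space of dimension $r$. Any $r$ of them are independent, so an automorphism of $\K^t$ sends them to the corresponding $e_j$.

\section{A switch for entropies}
\label{sec:ent}

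We start from a form of the word problem, in the line of Gurevich~\cite{gurevich} and Slobodskoi~\cite{slob}.

\begin{proposition}[Inseparable words]
\label{prop:words}
There are a finitely presented group $\Lambda$ and a computable sequence of tuples of words $(w_1,\dots,w_t)$, such that no algorithm that halts on all of them separates the following cases:

(a) $w_1=\dots=w_t=1$ in $\Lambda$;

(b) for some $D\geqslant1$, there is a representation $\rho$ of $\Lambda$ on $\K^t\otimes\K^D$ in which each $\rho(w_j)$ exchanges $e_j\otimes\K^D$ and $e'_j\otimes\K^D$.
\end{proposition}

{\bf The complex.}
Take the presentation complex of $\Lambda$, with base point $o$. Add a vertex $o'$, edges $P_0,\dots,P_t$ from $o$ to $o'$, and a $2$-cell along $P_jP_0^{-1}w_j^{-1}$ for each $j\geqslant1$. Add also a pendant edge at $o$. The fundamental group is still $\Lambda$, and $P_jP_0^{-1}$ represents $w_j$. Subdivide to obtain a simplicial complex $X$, in which the $P_j$ are simple paths that meet only at their ends.

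Next, subdivide $X$ barycentrically until, in the resulting complex $X'$, every ball of radius $2r$ for the graph distance lies in the open star in $X$ of a vertex of $X$. This condition can be checked, and it eventually holds by the Lebesgue number lemma. Call two distinct vertices of $X'$ \emph{close} if their distance is at most $2$.

{\bf The switch.}
Regard the vertices of $X'$ as a basis of a vector space. The labels are the following subspaces:
\begin{align*}
B_v&=\K^t\otimes v&&\text{for each vertex }v,\\
W_{uv}&=\K^t\otimes(u-v)&&\text{for each close pair }\{u,v\},\\
m_{j,v}&=\langle e_j\rangle\otimes v&&\text{for }1\leqslant j\leqslant t\text{ and }v\in P_j,\\
s_j&=\langle e_1,\dots,e_j\rangle\otimes o&&\text{for }1\leqslant j\leqslant t.
\end{align*}
Let $f$ give the dimensions of their sums, and let $b=B_{o'}$ and $y_j=m_{j,o'}$. This switch is computable from the words.

\begin{proposition}[Switch for entropies]
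\label{prop:sw1}
The switch is rigid for $\cH$ in case (a) of Prop.~\ref{prop:words}, and loose in case (b).
\end{proposition}

Prop.~\ref{prop:ent} follows. Suppose that a computable local bound had ratio at most $(1-\eps)n/(k+1)$ to $U_\cH$ for all large $n$. Apply Prop.~\ref{prop:amp} and compare $\mathcal{B}(\hat f)$ with $(1-\eps)\frac{n}{k+1}\theta$. This procedure always halts, because $\hat f$ is always the table of a rank function, and it separates the two cases of Prop.~\ref{prop:words}.

\section{A switch for submodular functions}
\label{sec:sub}

Our proof of rigidity for the first switch uses more than submodularity, so Prop.~\ref{prop:sub} needs a second one.

{\bf Systems of marginal constraints.}
A \emph{pattern} is an assignment of values to some of $d$ bits. For $\phi:\{0,1\}^d\to\mathbb{R}_+$, let $\phi[\alpha]$ be the sum of $\phi$ over the strings that extend $\alpha$. A \emph{system} is a list of constraints of two kinds:
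\begin{itemize}
\item[--] A \emph{zero constraint} $\alpha$ requires $\phi[\alpha]=0$.
\item[--] A \emph{marginal constraint} $(\alpha,\beta,I)$, where $\alpha$ and $\beta$ fix the same set of bits and $I$ is a set of other bits, requires $\phi[\alpha u]=\phi[\beta u]$ for all $u\in\{0,1\}^I$.
\end{itemize}

\begin{proposition}[Hard systems]
\label{prop:sys}
It is EXPTIME-hard to distinguish the following cases:

(a) every nonnegative solution vanishes on $\{v:v_1=1\}$;

(b) some $\{0,1\}$-valued solution is identically $1$ on $\{v:v_1=1\}$.
\end{proposition}

{\bf The arrangement of a solution.}
Let $\phi$ be a $\{0,1\}$-valued solution, and let $E=\bigoplus_{v\in\{0,1\}^d}E_v$ with $E_v=\K^t$. Let $Y_j$ be the direct sum of one line in each $E_v$, namely $\langle e_j\rangle$ if $\phi(v)=0$ and $\langle e'_j\rangle$ if $\phi(v)=1$. Let $N_\alpha$ be the sum of the $E_v$ over the strings $v$ that do \emph{not} extend $\alpha$. We write $N_{p,c}$ when $\alpha$ only fixes bit $p$ to $c$. The \emph{base labels} are:
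\begin{itemize}
\item[--] $E$, the $Y_j$, the $N_{p,c}$, and all intersections $Y_j\cap N_{p,c}$ and $N_{p',c'}\cap N_{p,c}$;
\item[--] $N_\alpha$, for each pattern in the system and each of its initial segments;
\item[--] $N_\alpha+Y_1+\dots+Y_j$, for each zero constraint $\alpha$ and each $j\leqslant t$.
\end{itemize}

For a marginal constraint $(\alpha,\beta,I)$, the subcubes $\alpha u$ and $\beta u$ have the same size and contain the same number of ones of $\phi$. Hence some permutation of $\{0,1\}^d$ preserves $\phi$ and the bits in $I$, and maps the subcube $\alpha$ onto the subcube $\beta$. It induces an automorphism $g$ of $E$ that sends $N_\alpha$ to $N_\beta$, and preserves each $Y_j$ and each $N_{p,c}$ with $p\in I$.

For this constraint we add $r$ new direct summands $E^1,\dots,E^r$, each a copy of $E^0=E$. We label each $E^i$, and the copies in it of $N_\alpha$, of the $Y_j$, and of the $N_{p,c}$ with $p\in I$. We also label $r+1$ \emph{links}, which form a cycle. Writing $\xi^i$ for the copy of $\xi$ in $E^i$, they are
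$$\{\xi^i-\xi^{i+1}:\xi\in E\}\quad(0\leqslant i<r),\qquad\{\xi^r-(g\xi)^0:\xi\in E\}.$$
Finally, let $b=N_{1,0}$ and $y_j=Y_j\cap N_{1,0}$, and divide all dimensions by $2^{d-1}$. Since $\phi=0$ is always a solution, there is always at least one such arrangement.

\begin{proposition}[Switch for submodular functions]
\label{prop:sw2}
The values on sets of at most $r$ labels depend neither on $\phi$ nor on the permutations, and are computable in polynomial time. The switch they define is rigid for $\cS$ in case (a) of Prop.~\ref{prop:sys}, and loose in case (b).
\end{proposition}

There are polynomially many labels, each of value at most $2t$, so Prop.~\ref{prop:amp} runs in polynomial time. A counterexample to Prop.~\ref{prop:sub} would thus give $\mathrm{P}=\mathrm{EXPTIME}$, contradicting the time hierarchy theorem.

\section{Extensions}
\label{sec:ext}

{\bf Non-Shannon inequalities.}
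The starting point of~\cite{kb} is that graphical bounds on entropies use only submodularity. Other entropy bounds are known to need more~\cite{zy,ans}, and we can now say how much is lost. Since $U_\cS$ is a computable local bound, Props.~\ref{prop:upper} and~\ref{prop:ent} give the following.

\begin{proposition}[Loss from submodularity]
Every table of a function in $\cH$ satisfies $U_\cS(f)\leqslant\frac{n}{k+1}U_\cH(f)$. For arbitrarily large $n$, some table of a rank function satisfies $U_\cS(f)>(1-\eps)\frac{n}{k+1}U_\cH(f)$.
\end{proposition}

By Eq.~(\ref{eq:dual}) with $k=1$, there is thus a linear combination of values on singletons and pairs that bounds every joint entropy, but that some nondecreasing submodular function exceeds by a factor $(1-\eps)n/2$.

{\bf Cardinality constraints.}
Fix $m\geqslant k+1$, and replace $F(V)$ by $\max_{|A|\leqslant m}F(A)$ in the definitions of $U_\cC$ and of a local bound. By Han's inequality, $\frac{m}{k+1}\max_{C\in\Dk}F(C)$ is a local bound with ratio $m/(k+1)$. Props.~\ref{prop:ent} and~\ref{prop:sub} hold with the factor $(1-\eps)m/(k+1)$: in Appendix~\ref{app:amp}, take $N\geqslant m$ and use only $m$ of the elements $T_i$ in part (b). For example, from all pairwise entropies, no algorithm can approximate the largest possible entropy of three of the variables within a constant factor below $3/2$.

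\section{Conclusion}

We have shown that $n/(k+1)$ is the threshold for approximating the best bound implied by the values on sets of size at most $k+1$. A fixed mixture of graphs of treewidth $k$ attains it. To improve on it in the worst case, a method must use other information or restrict the class of functions. Our benchmarks range over nondecreasing functions, and our random variables have large alphabets. We have not determined the threshold when the benchmark ranges over non-monotone functions, or when the variables are binary.

\appendix

\section{Proof of Proposition~\ref{prop:amp}}
\label{app:amp}

We use the following notation in all the proofs. For $F\in\cS$, write $A\preceq S$, and say that $S$ \emph{determines} $A$, if $F(A\,|\,S)=0$. This relation is transitive and closed under unions on the left. Write $A\equiv S$ if each set determines the other. Call $S$ and $T$ \emph{independent} if $F(S,T)=F(S)+F(T)$. Submodularity gives two standard facts:
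\begin{itemize}
\item[(E1)] If $A\preceq S$ and $A\preceq T$, then $F(A)\leqslant F(S)+F(T)-F(S,T)$.
\item[(E2)] If $S$ and $T$ are independent, so are any $A\preceq S$ and $B\preceq T$. Consequently, for $A,A'\preceq S$, the relation $A\preceq A'\cup T$ implies $A\preceq A'$.
\end{itemize}

{\bf Construction.}
Take any realization of the switch, given by subspaces of a space $\mathcal{A}$ with dimensions divided by $D$. Let $E$ and $Y_j\subseteq E$ be the subspaces of $b$ and $y_j$. Put $E'=\sum_jY_j$ and choose a complement, $E=E'\oplus E''$.

Let $L=\lceil3\sigma/\eps\rceil$; the integer $N$ is chosen below. Take Vandermonde vectors $v_1,\dots,v_{k+1+N}\in\K^{k+1}$, any $k+1$ of which are independent, over a subfield of size $O(N)$. Put $\Omega=\K^{k+1}\otimes\K^L$. It has the basis $u_{al}=v_a\otimes\delta_l$, for $a\leqslant k+1$ and $l\leqslant L$, where $(\delta_l)$ is the standard basis of $\K^L$. Let $u_0$ and $\tilde v_i$, for $k+1<i\leqslant k+1+N$, be new independent vectors. We identify $E\subseteq\mathcal{A}$ with $E\otimes u_0$, and work in
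$$\mathcal{A}\ \oplus\ E\otimes\big(\K^{k+1}\oplus\langle\tilde v_i\rangle_i\big)\otimes\K^L.$$
The new labels are
\begin{gather*}
B_{al}=E\otimes u_{al},\qquad W_{al}=E\otimes(u_{al}-u_0),\qquad G_{al}=E\otimes\langle u_{a1},\dots,u_{al}\rangle,\\
y_{jal}=Y_j\otimes u_{al},\qquad Q_j=Y_j\otimes\Omega,\\
T_i=(E'\otimes v_i\otimes\K^L)\oplus(E''\otimes\tilde v_i\otimes\K^L)\qquad(k+1<i\leqslant k+1+N).
\end{gather*}
For each $a\leqslant k+1$, let $K_a$ consist of $b$, the $y_j$, and all labels $B_{al},W_{al},G_{al},y_{jal}$ with this $a$. The ground set $V$ has one element for each $Q_j$, one for each $T_i$, and one for each nonempty set of at most four labels contained in one of $K,K_1,\dots,K_{k+1}$. Such a set is represented by the sum of its subspaces, and singletons are identified with labels.

Let $\hat f$ be the table of this arrangement, with dimensions divided by $D$. We have $n=N+n_0$, where $n_0$ does not depend on $N$ and is polynomial in $|K|$ and $L$. Choose $N\geqslant3n_0/\eps$, and put $\theta=(k+1)Lt+\sigma$.

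{\bf The table does not depend on the realization.}
A set $C\subseteq V$ with $|C|\leqslant k+1$ involves at most $r$ labels. Let $C_0$ be those in $K$, and let $O$ be the sum of the subspaces of the others. Define the following subspaces from these other labels:
\begin{itemize}
\item[--] $\Sigma\subseteq\K u_0\oplus\Omega$ is the sum of the second factors of the labels of types $B,W,G,T$, where $T_i$ contributes $v_i\otimes\K^L$.
\item[--] $\tilde\Sigma$ is the same sum, with $T_i$ contributing $\tilde v_i\otimes\K^L$ instead.
\item[--] $\Sigma_j$ is the sum of $\Sigma$ and the second factors of the labels $y_{jal}$ and $Q_j$. Here $j$ ranges over the set $J$ of indices for which such a label occurs.
\end{itemize}
Since $|J|\leqslant r$, we can write $E'=\bigoplus_{j\in J}Y_j\oplus E_0$, and then
$$O=\bigoplus_{j\in J}(Y_j\otimes\Sigma_j)\ \oplus\ (E_0\otimes\Sigma)\ \oplus\ (E''\otimes\tilde\Sigma).$$
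Each element of $C$ contributes at most one Vandermonde vector to $\Sigma$, so the vectors that occur are independent. Replacing $v_i$ by $\tilde v_i$ for $i>k+1$ therefore defines an injective linear map that fixes $u_0$ and sends $\Sigma$ onto $\tilde\Sigma$. In particular, the two spaces have the same dimension, and one contains $u_0$ if and only if the other does.

It follows that $O\cap\mathcal{A}$ is spanned by the set of labels $I=\{b\}$ if $u_0\in\Sigma$, and by $I=\{y_j:j\in J,\ u_0\in\Sigma_j\}$ otherwise. In both cases $|C_0\cup I|\leqslant r$, and
$$\hat f(C)=\sum_{j\in J}\dim\Sigma_j+(t-|J|)\dim\Sigma+f(C_0\cup I)-f(I).$$
This formula uses only $f$, and can be evaluated in polynomial time.

{\bf Part (a).}
Let $F\in\cC$ have table $\hat f$. Consider an element $z\in V$ that stands for a set $S$ of two to four labels. Take $x\in S$, and let $z'$ stand for $S\setminus\{x\}$. The values on singletons and pairs give $x\preceq z$, $z'\preceq z$ and $F(x,z')=F(z)$. Hence $z\equiv\{x,z'\}$, and by induction $z\equiv S$. Thus $F$ agrees with the arrangement on every set of at most four labels from one of $K,K_1,\dots,K_{k+1}$. By rigidity, $b\preceq\{y_1,\dots,y_t\}$.

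We have $y_j\preceq\{y_{jal},W_{al}\}$ and $B_{al}\preceq\{b,W_{al}\}$, so $B_{al}\preceq\{y_{1al},\dots,y_{tal},W_{al}\}$. Since $W_{al}$ is independent of $B_{al}$, which determines each $y_{jal}$, (E2) lets us drop $W_{al}$. As $y_{jal}\preceq Q_j$, the set $Q=\{Q_1,\dots,Q_t\}$ determines every $B_{al}$, and by induction on $l$ every $G_{al}$. Therefore
$$F(Q)\geqslant F(G_{1L},\dots,G_{k+1,L})=(k+1)Lt.$$
The table also gives $F(T_i)=Lt$ and $F(Q_j\,|\,T_i)=kL$, so
$$F(T_i,Q)\leqslant Lt+t\cdot kL\leqslant F(Q).$$
Hence $T_i\preceq Q$ for every $i$. Since $W_{al}\preceq\{b,B_{al}\}$, all of $V$ is determined by $Q\cup K$. Finally $F(Q_j)=(k+1)L$, which gives $F(V)\leqslant\theta$.

{\bf Part (b).}
Use a realization with $\dim E'=rD$. The second summands of the $T_i$ are independent, so $F(V)\geqslant NL(t-r)$. Thus
$$\frac{F(V)}{\theta}\geqslant\frac{n}{k+1}\Big(1-\frac{n_0}{n}\Big)\Big(1-\frac rt\Big)\Big(1-\frac\sigma L\Big)\geqslant\frac{n}{k+1}\Big(1-\frac\eps3\Big)^3>(1-\eps)\frac{n}{k+1}.$$
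\done

\section{Proof of Proposition~\ref{prop:words}}

{\bf A ring.}
Fix a deterministic Turing machine whose sets of accepted and of rejected inputs are recursively inseparable. Write its configurations as words with two end markers and one state letter, and its steps as finitely many rewriting rules $\ell\to\ell'$. Blanks are added when needed and never removed, so no step shortens a configuration. Let $\mathcal{R}$ be the free unital $\mathbb{F}_2$-algebra on the letters, modulo the relations $\ell=\ell'$ and $q_{\rm acc}=0$, where $q_{\rm acc}$ is the accepting state. Let $c$ be an initial configuration. If the machine accepts, then $c=0$ in $\mathcal{R}$.

Suppose that it rejects, with a final configuration of length $M$. Let $[c]$ be the set of words obtained from $c$ by applying rules in either direction. By determinism, all these words are configurations that lead to the same final one. So they have length at most $M$, and none contains $q_{\rm acc}$. Consider the linear form that sums the coefficients of the words in $[c]$. It vanishes on the ideal generated by the relations and the words of length greater than $M$, and equals $1$ on $c$. Hence $c\neq0$ in a finite quotient $\mathcal{R}'$ of $\mathcal{R}$.

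{\bf A group.}
The Steinberg group $\Gamma=\mathrm{St}_4(\mathcal{R})$ has generators $x_{ij}(a)$, for distinct $i,j\leqslant4$ and $a\in\mathcal{R}$. Its relations are $x_{ij}(a)x_{ij}(a')=x_{ij}(a+a')$, $[x_{ij}(a),x_{jl}(a')]=x_{il}(aa')$ for $i\neq l$, and $[x_{ij}(a),x_{hl}(a')]=1$ for $j\neq h$ and $i\neq l$. Krsti\'c and McCool~\cite{km} proved that $\mathrm{St}_p$ of a finitely presented ring is finitely presented for $p\geqslant4$. Fix a finite presentation of $\Gamma$, and words for the finitely many $x_{ij}(a)$ in which $a$ is a letter. The commutator relation then computes a word for $w=x_{12}(c)$ from $c$.

Let $\Lambda$ be the free product of $t$ copies of $\Gamma$, and let $w_j$ be the $j$-th copy of $w$. If the machine accepts, then $w=x_{12}(0)=1$, which is case (a).

If it rejects, then $w$ maps to an elementary matrix of order $2$ in the finite group $GL_4(\mathcal{R}')$. Let $2D$ be the order of this group. The sum of $t/2$ copies of its regular representation has dimension $tD$, and $w$ exchanges the basis vectors in pairs. Since $e_j$ and $e'_j$ are independent, a conjugate of this representation makes $w$ exchange $e_j\otimes\K^D$ and $e'_j\otimes\K^D$. Using this conjugate on the $j$-th free factor gives case (b). \done

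\section{Proof of Proposition~\ref{prop:sw1}}

\subsection*{Case (b): the switch is loose}

For each vertex $v$ of $X'$, choose a path $\gamma_v$ from $o$ to $v$, with $\gamma_o$ trivial and $\gamma_{o'}=P_0$. For a path $\omega$ from $u$ to $v$, put $g_\omega=\rho(\gamma_u\omega\gamma_v^{-1})^{-1}$. This depends only on the homotopy class of $\omega$, and satisfies $g_{\omega\omega'}=g_{\omega'}g_\omega$ and $g_{P_j}=\rho(w_j)^{-1}$.

Let $E=\K^t\otimes\K^D$, and represent the labels as follows:
\begin{itemize}
\item[--] $B_v=E\otimes v$;
\item[--] $W_{uv}=\{\xi\otimes u-g_\omega\xi\otimes v:\xi\in E\}$, where $\omega$ is a shortest path from $u$ to $v$;
\item[--] $m_{j,v}=M_{j,v}\otimes v$, where $M_{j,v}=g_\omega(e_j\otimes\K^D)$ and $\omega$ is the part of $P_j$ from $o$ to $v$;
\item[--] $s_j=m_{1,o}+\dots+m_{j,o}$.
\end{itemize}
Divide dimensions by $D$. Since $M_{j,o'}=e'_j\otimes\K^D$, we get $F(y_1,\dots,y_t)=r$. It remains to check that $F$ agrees with $f$.

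Take at most $r$ labels. Form the graph on the vertices they mention, with an edge for each $W_{uv}$ among them. In both arrangements, dimensions add over the components of this graph, so we may assume that it is connected. Its vertices, and the paths that define its edges, then lie in the open star of a vertex $x$ of $X$.

Let $h_v=g_\omega$, where $\omega$ is the straight segment from $v$ to $x$, and apply $h_v$ to each summand $E\otimes v$. The star is contractible, so each $W_{uv}$ becomes $E\otimes(u-v)$. If a vertex $v$ of $P_j$ lies in the star, then $x$ and the segment from $v$ to $x$ lie on $P_j$, because $P_j$ is a subcomplex of $X$. So $m_{j,v}$ becomes $M_{j,x}\otimes v$. There are three cases:
\begin{itemize}
\item[--] If $x=o$, then $M_{j,x}=e_j\otimes\K^D$ for all $j$. The labels $s_j$ occur only in this case.
\item[--] If $x=o'$, at most $r$ of the spaces $M_{j,x}=e'_j\otimes\K^D$ occur.
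\item[--] Otherwise, at most one index $j$ occurs.
\end{itemize}
In each case, one automorphism of $E$ (the identity if $x=o$) sends every $M_{j,x}$ that occurs to $e_j\otimes\K^D$. After applying it at every vertex, the labels are those of Section~\ref{sec:ent} tensored with $\K^D$, as required.

\subsection*{Case (a): the switch is rigid}

We use the Ahlswede--K\"orner lemma in the following form~\cite{mmrv,kaced,bbfp}. \emph{If $F\in\cH$ and $L_1,L_2,L_3$ are sets, then $F$ has an extension in $\cH$ by one element $Z$ such that $Z\preceq L_1\cup L_2$ and $F(S\,|\,Z)=F(S\,|\,L_3)$ for $S=L_1$, $L_2$ and $L_1\cup L_2$.}

Let $F\in\cH$ agree with $f$ on sets of size at most $4$, and divide $F$ by $t$. Since $y_j\preceq b$, it suffices to show that $F(y_1,\dots,y_t)\geqslant1$. Call three elements a \emph{line} if each has value $1$, and any two, as well as all three, have value $2$. From $f$ we know that:
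\begin{itemize}
\item[--] any $p\leqslant4$ distinct labels $B_v$ have joint value $p$;
\item[--] $(B_u,B_v,W_{uv})$ is a line when $u$ and $v$ are close;
\item[--] $(W_{uv},W_{vw},W_{uw})$ is a line when $u,v,w$ are pairwise close.
\end{itemize}

{\bf Pointers.}
Let $o,a',a$ be consecutive vertices on the pendant path. A \emph{pointer at} $v\neq a$ is an element $Z$, in an extension of $F$ that belongs to $\cH$, such that $(B_a,B_v,Z)$ is a line. Pointers $Z_u,Z_v$ at close vertices \emph{agree} if $(Z_u,Z_v,W_{uv})$ is a line. Any two of these three elements, together with $B_a$, determine $B_u$ and $B_v$, so any two have value $2$. Agreement is thus equivalent to $F(Z_u,Z_v,W_{uv})\leqslant2$. We prove three properties, for vertices other than $a$.

\emph{(i) Two pointers $Z,Z'$ at $v$ that agree with the same $Z_u$ satisfy $Z\equiv Z'$.}
Both are determined by $\{B_a,B_v\}$ and by $\{Z_u,W_{uv}\}$. The union of these sets has value $3$, so (E1) gives $F(Z,Z')\leqslant1$.

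\emph{(ii) If $u,v,w$ are pairwise close and $Z_v$ agrees with $Z_u$ and $Z_w$, then $Z_u$ agrees with $Z_w$.}
The set $\{Z_u,Z_w,W_{uw}\}$ is determined by $\{Z_v,W_{uv},W_{vw}\}$ and by $\{B_a,B_u,B_w\}$. The union of these sets also determines $B_v$, so (E1) gives $F(Z_u,Z_w,W_{uw})\leqslant3+3-4=2$.

\emph{(iii) If $u,v,w$ are pairwise close and $Z_u$ agrees with $Z_v$, then some extension in $\cH$ has a pointer at $w$ that agrees with $Z_v$.}
This is the three-line configuration of Ingleton and Main~\cite{ingleton}. Let
$$L_1=\{B_a,B_w\},\qquad L_2=\{Z_v,W_{vw}\},\qquad L_3=\{Z_u,W_{uw}\}.$$
Each has value $2$. The sets $L_1\cup L_2\equiv\{B_a,B_v,B_w\}$ and $L_1\cup L_3\equiv\{B_a,B_u,B_w\}$ have value $3$, and $L_1\cup L_2\cup L_3$ has value $4$. The set $L_2\cup L_3$ is determined by $\{Z_v,W_{uv},W_{vw}\}$, and adding $B_a$ to it gives value $4$, so it too has value $3$.

The lemma provides $Z\preceq L_1\cup L_2$ with $F(L_1,L_2\,|\,Z)=2$ and $F(L_1\,|\,Z)=F(L_2\,|\,Z)=1$. Hence $F(Z)=1$, $Z\preceq L_1$ and $Z\preceq L_2$. Since $F(B_a,L_2)=F(B_w,L_2)=3$, each of $B_a$ and $B_w$ is independent of $L_2$, and so of $Z$. Thus $Z$ is a pointer at $w$, and it agrees with $Z_v$ because $Z\preceq L_2$.

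{\bf Pointers along homotopic walks.}
The labels $W_{aa'}$ and $Z_0=W_{ao}$ are agreeing pointers at $a'$ and $o$. Along any walk in $X'$ that starts at $o$ and does not enter the pendant path, we can place pointers that start with $Z_0$ and agree consecutively. Indeed, regard $a'$ as the vertex preceding $o$. If a step returns to the preceding vertex, reuse its pointer. Otherwise the last three vertices are pairwise close, and (iii) applies.

In case (a), the paths $P_1,\dots,P_t$ are homotopic with fixed ends, also in the complex without the pendant path. They are thus connected by finitely many moves $uvu\leftrightarrow u$ and $uvw\leftrightarrow uw$, the latter across a triangle of $X'$. Place pointers along all the walks involved, which takes finitely many extensions. By (i) and (ii), a move does not change the last pointer, up to $\equiv$. So we may assume that $P_1,\dots,P_t$ all end with the same pointer $Z^*$ at $o'$.

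{\bf End of the proof.}
Fix $j$. Let $o=v_0,\dots,v_\ell=o'$ be the vertices of $P_j$, with pointers $Z_0,\dots,Z_\ell=Z^*$, and write $m_i=m_{j,v_i}$. We have $m_i\preceq B_{v_i}$ and
$$m_i\preceq\{m_{i+1},W_{v_iv_{i+1}}\}\preceq\{m_{i+1},Z_i,Z_{i+1}\}.$$
We claim that $m_0\preceq\{m_i,Z_0,Z_i\}$ for $1\leqslant i\leqslant\ell$. The display gives this for $i=1$. If it holds for some $i<\ell$, then $m_0\preceq\{m_{i+1},Z_0,Z_{i+1},Z_i\}$. The pointer $Z_i$ is independent of $\{B_a,B_o,B_{v_{i+1}}\}$, since together they determine $B_{v_i}$. This set determines $m_0$, $m_{i+1}$, $Z_0$ and $Z_{i+1}$, so (E2) lets us drop $Z_i$, which proves the claim.

Consequently $\{y_1,\dots,y_t,Z_0,Z^*\}$ determines every $m_{j,o}$, and hence $s_1,\dots,s_t$ and $B_o$. Through $Z_0$ it determines $B_a$, and through $Z^*$ it then determines $B_{o'}$. Its value is therefore at least $3$, and $F(y_1,\dots,y_t)\geqslant1$. \done

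\section{Proof of Proposition~\ref{prop:sys}}

Every language in EXPTIME is decided by an alternating machine in polynomial space~\cite{cks}, which we take to have binary branching. Encode its configurations as bit strings $c$, with fields for the state, the head position and the cells. The configurations that lead to acceptance are those generated by polynomially many rules of two forms:
\begin{itemize}
\item[--] every string that extends $\alpha$ is accepted;
\item[--] if $\alpha u$ and $\beta u$ are accepted, so is $\gamma u$.
\end{itemize}
In the second form, $\alpha,\beta,\gamma$ fix the same bits (the state, the head position and one cell), and $u$ ranges over the assignments of the other bits. Existential steps have $\alpha=\beta$.

We use strings $v=(v_1,\tau,s,c)$, where $\tau$ is a tag and $s\in\{1,2,3,4\}$, both written in binary. Put $\psi(c)=\phi(0,0,1,c)$. A rule of the first form becomes a zero constraint on $\psi$. A rule of the second form receives two new tags $\tau,\tau'$, and the constraints, for all $u$,
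\begin{gather*}
\phi(0,\tau,1,\gamma u)=\psi(\alpha u),\qquad\phi(0,\tau,2,\gamma u)=\psi(\beta u),\qquad\phi(0,\tau',1,\gamma u)=\psi(\gamma u),\\
\phi(0,\tau,3,\gamma u)=\phi(0,\tau,4,\gamma u)=0,\qquad\sum_s\phi(0,\tau,s,\gamma u)=\sum_s\phi(0,\tau',s,\gamma u).
\end{gather*}
These are zero or marginal constraints. For $\phi\geqslant0$ they imply $\psi(\gamma u)\leqslant\psi(\alpha u)+\psi(\beta u)$. Conversely, a $\{0,1\}$-valued $\psi$ that satisfies this inequality extends to a $\{0,1\}$-valued solution of them: the slack is at most $2$, and can be placed in positions $s=2,3$ of the tag $\tau'$.

Finally, we require $\phi$ to be invariant on $\{v_1=1\}$ under flipping each other bit, and to equal $\psi(c_0)$ at one point of this half-cube, where $c_0$ is the initial configuration. These are $d$ more marginal constraints.

If the machine accepts, induction on the rules gives $\psi(c_0)=0$ for every nonnegative solution, which is case (a). Otherwise, let $\psi$ be the indicator of the strings that the rules do not generate. It extends to a solution as in case (b). \done

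\section{Proof of Proposition~\ref{prop:sw2}}

{\bf Values on small sets.}
Take a set of at most $r$ labels. On each cycle, choose the first of the $r+1$ links that is not in the set, and apply the automorphism $g$ of that cycle to those of $E^1,\dots,E^r$ that come after this link. Every link in the set now has the form $\{\xi^i-\xi^{i'}:\xi\in E\}$. The only other change is that copies of $N_\alpha$ after the chosen link become copies of $N_\beta$.

All subspaces in the set are now direct sums over $v\in\{0,1\}^d$. The summand at $v$ depends only on $\phi(v)$ and on which of at most $2r$ given patterns $v$ extends. If $\phi(v)=1$, then $v$ extends no zero constraint, so each label $N_\alpha+Y_1+\dots+Y_j$ contains all of $E_v$. The other labels involve at most $r$ of the vectors $e'_j$, and one automorphism of $\K^t$, applied in all copies, sends these to the $e_j$. The summand therefore has the same dimension as for the solution $\phi=0$.

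The number of strings that extend exactly a given subfamily of the $2r$ patterns is computed by inclusion--exclusion. Since $r$ and $t$ are constants, $f$ is computable in polynomial time.

{\bf Case (b).}
For the given solution, $y_j$ is the sum of the lines $\langle e'_j\rangle\subseteq E_v$ over the strings with $v_1=1$. Hence $F(y_1,\dots,y_t)=r$, and the switch is loose.

{\bf Case (a).}
Let $F\in\cS$ agree with $f$ on sets of size at most $4$. For an arbitrary pattern $\alpha$, let $S_\alpha$ consist of the base labels $Y_1,\dots,Y_t$ and $N_{p,\alpha_p}$, for the bits $p$ fixed by $\alpha$. Put $\Phi(\alpha)=F(E)-F(S_\alpha)$, which is nonnegative because $E$ determines every base label.

We first show that $\Phi$ is additive. Let $p$ be a bit not fixed by $\alpha$. The labels $H_0=N_{p,0}$ and $H_1=N_{p,1}$ are independent, and $\{H_0,H_1\}\equiv E$. Each $x\in S_\alpha$ satisfies $x\equiv\{x\cap H_0,x\cap H_1\}$. Let $a_c=F(\{x\cap H_c:x\in S_\alpha\})$. By (E2),
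$$F(S_\alpha)=a_0+a_1,\qquad F(S_\alpha,H_0)=F(H_0)+a_1,\qquad F(S_\alpha,H_1)=F(H_1)+a_0.$$
Writing $\alpha c$ for the extension of $\alpha$ that sets bit $p$ to $c$, we obtain
\begin{equation}
\label{eq:add}
\Phi(\alpha1)=F(H_0)-a_0,\qquad\Phi(\alpha0)=F(H_1)-a_1,\qquad\Phi(\alpha)=\Phi(\alpha0)+\Phi(\alpha1).
\end{equation}
So $\Phi(\alpha)=\phi[\alpha]$, where $\phi\geqslant0$ is the restriction of $\Phi$ to full strings.

Next we show that $\phi$ solves the system. For a pattern $\alpha$ of the system, the labels of its initial segments give $N_\alpha\equiv\{N_{p,\alpha_p}\}_p$. For a zero constraint, the labels $N_\alpha+Y_1+\dots+Y_j$ then give $E\preceq S_\alpha$, so $\phi[\alpha]=0$.

For a marginal constraint and $u\in\{0,1\}^I$, consider the set $\{N_\alpha\}\cup S_u\equiv S_{\alpha u}$. Follow its copies around the cycle, until the last link returns it to $E^0$ as $\{N_\beta\}\cup S_u\equiv S_{\beta u}$. Each link $W$ is independent of each of the two copies of $E$ that it joins, and corresponding labels determine each other given $W$. Consecutive sets $S,S'$ therefore satisfy
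$$F(S)=F(S\,|\,W)=F(S'\,|\,W)=F(S').$$
This gives $\phi[\alpha u]=\phi[\beta u]$.

In case (a), $\phi$ must vanish on $\{v_1=1\}$. The first identity in Eq.~(\ref{eq:add}), with $\alpha$ empty and $p=1$, now reads $0=F(b)-F(y_1,\dots,y_t)$. The switch is rigid for $\cS$. \done

\end{document}
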